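# Matching the optimum of the Time-bomb Multiple Knapsack Problem with a slightly enlarged fleet of identical knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the 0–1 Time-Bomb Knapsack Problem with $n$ items and $m$ identical knapsacks, where $m$ is part of the input. Items explode independently, and an explosion destroys the content of one knapsack. When explosions are rare, a packing can earn almost the optimal expected profit and still lose arbitrarily many times more than necessary. For every fixed $\varepsilon>0$, we give a polynomial-time algorithm whose expected profit is *at least the optimum*, using $\lceil(1+\varepsilon)m\rceil$ knapsacks with $1+\varepsilon$ times the capacity. Both enlargements are necessary: for $\varepsilon<1/8$, if either is withheld, the expected loss cannot be approximated even within a factor $2^n$ unless $\mathcal P=\mathcal{NP}$. When there are no capacities, we give a polynomial-time approximation scheme for the expected loss that needs no extra knapsack. As consequences, we obtain approximation schemes for the total cost in the fixed-charge problem, with slightly enlarged capacity, and for partitioning a set so as to minimise a sum of products of two positive linear functions.

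*Keywords:* multiple knapsack problem, stochastic optimisation, approximation schemes, resource augmentation

## 1. Introduction

The 0–1 Time-Bomb Knapsack Problem (01-TB-KP) was introduced by Monaci, Pike-Burke and Santini [15]. Each item has a *weight*, a *profit* and a *probability* of exploding. One explosion destroys everything in the knapsack, and the goal is to maximise the expected profit.

The applications behind the problem, hazardous freight and software containers, involve many knapsacks. Indeed, [15] names the multiple and fixed-charge versions as the problems to study next. In this paper we address the **0–1 Time-Bomb Multiple Knapsack Problem** (01-TB-MKP) with identical knapsacks. Its distinctive decision is which items to keep apart.

A relative guarantee on the profit says little about this decision. Suppose that two vehicles hold two items each. There are two safe items of profit $V$, and two items of profit 1 that explode with probability $10^{-4}$. Putting one item of each kind in each vehicle earns at least $99.99\%$ of the optimal profit. Yet its expected loss exceeds the optimal loss by a factor of more than $V/2$. We therefore look for guarantees on the *expected loss*.

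The difficulty is that the loss of a knapsack is roughly the product of its profit and its risk. Knapsacks with equal losses can have profits and risks of exponentially different magnitudes, so the data cannot be rounded to a common scale. Nor can the scales be treated separately, because they compete for capacity. We show that, after a small modification of an optimal packing, distant scales interact through only a few totally ordered families of constraints.

The rest of the paper has the following structure. Section 2 defines the problem and reviews related work. Section 3 derives bounds and the structure of good packings. Section 4 presents the main algorithm, Section 5 treats the problem without capacities, and Section 6 proves the hardness results.

Our contributions are as follows.

- For every fixed $\varepsilon>0$, we compute in polynomial time a packing whose expected profit is at least the optimum, and whose expected loss is thus at most the optimal loss. It uses at most $\lceil(1+\varepsilon)m\rceil$ knapsacks, with capacity enlarged by a factor $1+\varepsilon$ (Theorem 4.1). No assumption is made on the magnitudes of the data.
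- We prove that neither enlargement can be dropped, even if the loss may grow by a factor $2^n$, unless $\mathcal P=\mathcal{NP}$ (Theorem 6.1).
- Without capacities, we give a polynomial-time approximation scheme (PTAS) for the expected loss that uses at most $m$ knapsacks (Theorem 5.1).
- We derive a PTAS with enlarged capacity for charges plus expected loss in the fixed-charge problem (Corollary 4.6), and a PTAS for a deterministic sum-of-products partition problem (Corollary 5.2).

All algorithms are deterministic. Their exponents grow quickly with $1/\varepsilon$, and we make no claim of practical efficiency.

## 2. Problem definition

We are given a set $N$ of $n$ items and $m\le n$ knapsacks of capacity $c$. Item $j$ has a positive integer weight $w_j\le c$ and a positive integer profit $p_j$. It explodes with rational probability $q_j\in[0,1)$, independently of the other items. The 01-TB-MKP is

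$$z^*=\max\ \sum_{i=1}^m\Big(\sum_{j\in N}p_jx_{ij}\Big)\prod_{j\in N}(1-q_jx_{ij}) \tag{1}$$

$$\text{s.t.}\quad \sum_{j\in N}w_jx_{ij}\le c\quad(i=1,\dots,m),\qquad \sum_{i=1}^m x_{ij}\le1\quad(j\in N),\qquad x_{ij}\in\{0,1\}. \tag{2}$$

We write $p(S)=\sum_{j\in S}p_j$, and likewise for other item data. The *risk* of item $j$ is $r_j=-\ln(1-q_j)$. A set $S$ earns $v(S)=p(S)e^{-r(S)}$ and loses $p(S)\,g(r(S))$, where $g(x)=1-e^{-x}$.

A *packing* $\mathcal S$ is a family of disjoint item sets, called *loads*. Its *profit* is $z(\mathcal S)=\sum_{S\in\mathcal S}v(S)$. Its *loss* is $\ell(\mathcal S)=p(N)-z(\mathcal S)$, which includes the profit of the items left out. We put $\ell^*=p(N)-z^*$.

Throughout, $1/\varepsilon$ is an integer and is at least 2. In Sections 3–5 we scale the weights so that $c=1$, and we assume that all risks are positive rationals. This is without loss of generality. All profits and losses of packings are multiples of $1/\Delta$, where $\Delta$ is the product of the denominators of the $q_j$. An additive error below $\varepsilon/\Delta$ therefore leaves an exact guarantee intact, and adds at most $\varepsilon$ to an approximation ratio. We may thus round the risks strictly upwards, and evaluate exponentials, with polynomially many digits.

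### 2.1. Related problems

For one knapsack, exact methods are given by Monaci et al. [15] and by Montemanni and Smith [16]. Goldberg and Rudolf [8] prove that the problem is $\mathcal{NP}$-hard even without a capacity, and give a fully polynomial scheme for that case.

Nithyanand et al. [17] study several knapsacks without capacities, with probabilities that may depend on the knapsack. They obtain a fully polynomial scheme for constant $m$, and a ratio of order $1/m$ in general. Objective (1) also arises in pooled testing, where Finster et al. [7] give a constant-factor algorithm under a cardinality constraint. All these guarantees concern the profit. We know of no earlier guarantee on the loss for general profits and probabilities when $m$ is part of the input.

The deterministic Multiple Knapsack Problem has approximation schemes [4, 13], and its fixed-charge version is studied in [19]. When explosions are rare and there are no capacities, minimising the loss becomes minimising $\sum_S p(S)q(S)$ over partitions. This is the problem of allocating data of non-uniform lengths to broadcast channels with flat schedules [2]. The case in which $q$ is proportional to $p$ has a PTAS by Alon et al. [1].

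We use several established tools. Comparing with the optimum of a slightly smaller system goes back to Hochbaum and Shmoys [10]. Configuration programs over blocks of a line, at two granularities, are used in scheduling by Chuzhoy et al. [5] and Im et al. [12]. Our rounding uses linear grouping [6], ideas from vector packing [3], and the sparsity of basic solutions. Section 5 uses shifting [9] and a decomposition by ratios, in the spirit of Skutella and Woeginger [18]. The first part of Theorem 6.1 rests on a theorem of Maack et al. [14].

## 3. Bounds and structure for 01-TB-MKP

In this section we construct a packing that uses a few extra knapsacks and earns strictly more than $z^*$. The surplus will pay for all rounding errors. In Sections 3 and 4, the constants hidden in $O(\cdot)$ depend on $\varepsilon$ only.

### 3.1. Bounds for a single load

Let $u_j=p_j(1-q_j)$ be what item $j$ earns on its own. The sum $u(S)$ is the objective of the combinatorial upper bound of [15]. Define

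$$K(S)=u(S)-v(S)=\sum_{j\in S}u_j\,g(r(S\setminus j)),\qquad \Phi(S)=\sum_{j\in S}u_j\,q(S\setminus j).$$

Boole's inequality gives $0\le K(S)\le\Phi(S)\le p(S)r(S)$. Both $K$ and $\Phi$ are monotone under inclusion. Splitting a load never lowers the profit or raises the sum of $\Phi$.

We often single out one item $a$ of a load, its *anchor*, and call the remainder $T$ its *body*. A load may have no anchor, in which case $w_a=p_a=u_a=r_a=0$. We have

$$v(T\cup a)=u_a+p(T)-H_a(p(T),r(T)),\qquad H_a(P,R)=u_a\,g(R)+P\,g(r_a+R). \tag{3}$$

The function $H_a$ is non-decreasing in both arguments. Since $g$ is concave and 1-Lipschitz, with $g(0)=0$, for $t\ge1$ and $x,y\ge0$ we have

$$H_a(tP,tR)\le t^2H_a(P,R), \tag{4}$$

$$H_a(P+x,R+y)\le H_a(P,R)+x\min\{1,\,r_a+R+y\}+y\,(u_a+P). \tag{5}$$

**Lemma 3.1.** *Every load of an optimal packing has $q(S)\le1$. Every non-empty set $S$ with $q(S)\le1$ has the following properties.*

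1. *It can be split into two parts that together earn at least $v(S)+\Phi(S)/8$.*
2. *For every $k\ge1$, it can be split into $k$ parts whose values of $\Phi$ sum to at most $\Phi(S)/k$.*
3. *Let $a$ be its riskiest item and $T=S\setminus a$. Then $u_ar(T)\le2\Phi(S)$, $q_ap(T)\le2\Phi(S)$ and $p(T)r(T)\le4\Phi(S)$. Hence $H_a(p(T),r(T))\le8\Phi(S)$.*

*Proof.* In an optimal load $v(S)\ge v(S\setminus j)$, which means $q_j\le p_j/p(S)$; compare [15, Theorem 4.2]. Summing over $j$ gives $q(S)\le1$.

For (1), let $f_j(t)=\prod_{i\in S\setminus j}(1-tq_i)$. Then $v(S)=\sum_ju_jf_j(1)$, while a uniformly random split earns $\sum_ju_jf_j(1/2)$ in expectation. As $q(S)\le 1$, we have $-f_j'(t)\ge(1-t)\,q(S\setminus j)$ on $[0,1]$. Integrating over $[1/2,1]$ proves the claim.

For (2), a uniformly random split keeps each pair of items together with probability $1/k$.

For (3), every $j\in T$ has $q_j\le1/2$, so $p_j\le2u_j$ and $r_j\le2q_j$. Each of $u_aq(T)$, $q_au(T)$ and $u(T)q(T)$ is at most $\Phi(S)$. The last bound holds because $q(T)\le q(S\setminus j)$ for $j\in T$. Finally, $g(r_a+R)\le q_a+R$. □

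### 3.2. A reference packing

An item is *stable* if $r_j\le1$, and *volatile* otherwise. Stable items have $p_j\le3u_j$ and $r_j\le2q_j$, whereas volatile items have $q_j>1/2$. Once a unit of profit is fixed, we call an item *valuable* if it is stable and

$$p_j>\frac{15}{\varepsilon}\,(w_j+r_j).$$

By *Next Fit* we mean scanning a list, and starting a new set whenever adding the next item to the current set would violate a given condition. An item that violates the condition by itself stays alone.

**Lemma 3.2.** *Let $m\ge20/\varepsilon$, and suppose that some optimal packing has a load with at least two items. One can list polynomially many units of profit such that, in one of these units, there is a packing $\mathcal R$ with the following properties.*

1. *It has at most $(1+3\varepsilon/4)m\le2m$ loads, and $z(\mathcal R)\ge z^*+\varepsilon m/80$.*
2. *Every load has $w(S)\le1$, $q(S)\le1$ and $\Phi(S)\le4/\varepsilon$.*
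3. *Every valuable item is packed.*

*Proof.* Take such an optimal packing, and let $\Phi^*$ be the sum of $\Phi$ over its loads. Put $h=\lfloor\varepsilon m/4\rfloor\ge\varepsilon m/5$.

Sort the stable items left out by non-increasing density $p_j/(w_j+r_j)$, and apply Next Fit with the condition $w(S)+r(S)\le1$. Let $Z$ be the union of the first $h$ sets, or of all sets if there are fewer. Each set has $w(S)\le1$ and $r(S)\le1$. It therefore has $q(S)\le1$, $v(S)\ge p(S)/3$ and $\Phi(S)\le p(S)$.

The number $\Phi^*+p(Z)$ lies between $\min_jq_j/2$ and $p(N)$. Hence one of polynomially many powers of two, taken as the unit of profit, gives

$$m/2<\Phi^*+p(Z)\le m.$$

Suppose that a stable item is neither packed nor in $Z$. Any two consecutive sets have total $w+r$ above 1, so $w(Z)+r(Z)\ge\lfloor h/2\rfloor\ge\varepsilon m/15$. The density of the item is then at most $p(Z)/(\varepsilon m/15)\le15/\varepsilon$, and it is not valuable.

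Add the sets forming $Z$ to the packing, and apply Lemma 3.1(1) to the $h$ optimal loads with largest $\Phi$. This adds at most $2h\le\varepsilon m/2$ loads. It raises the profit by at least $p(Z)/3+h\Phi^*/(8m)\ge\varepsilon m/80$, and leaves the sum of $\Phi$ at most $m$.

Finally, use Lemma 3.1(2) to split each load with $\Phi(S)>4/\varepsilon$ into $\lceil\varepsilon\Phi(S)/4\rceil$ parts. This adds at most $\varepsilon m/4$ loads. □

### 3.3. Scales and groups

We now work in the unit given by Lemma 3.2, and put $\Lambda=100/\varepsilon$. The *scale* of item $j$ is $\alpha_j=\sqrt{p_j/r_j}$. The next lemma assigns a scale to every load.

**Lemma 3.3.** *Every non-empty load of $\mathcal R$ can be given an anchor $a$ (possibly none), a body $T$ of stable items, a scale $\alpha>0$ and a number $\mu\ge1$ such that*

$$p(T)\le\Lambda\alpha/\mu,\qquad r(T)\le\Lambda/(\alpha\mu), \tag{6}$$

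*and one of the following holds:*

- *(A) the anchor is volatile, $\alpha=\mu=1$ and $u_ar(T)\le\Lambda$;*
- *(B) the anchor is valuable, $p_a=\mu\alpha$, $r_a=\mu/\alpha$ and $\mu>1$;*
- *(C) there is no anchor, and $\mu=1$.*

*Moreover, the items of $T$ that are not valuable have total profit at most $\Lambda$.*

*Proof.* Let $a$ be the riskiest item of the load $S$, let $T=S\setminus a$, and write $\Phi=\Phi(S)\le4/\varepsilon$. All items of $T$ are stable, and the stable items of $S$ have total risk at most $2q(S)\le2$.

If $a$ is volatile, Lemma 3.1(3) gives $p(T)\le4\Phi$ and $u_ar(T)\le2\Phi$. This is case (A).

Otherwise, the same lemma gives $p_ar(T)\le6\Phi$ and $r_ap(T)\le4\Phi$. If $p_ar_a>30/\varepsilon$, then $p_a>30/\varepsilon$ and $a$ is valuable. Case (B) holds with $\alpha=\alpha_a$ and $\mu=\sqrt{p_ar_a}$.

If instead $p_ar_a\le30/\varepsilon$, then $p(S)r(S)\le30/\varepsilon+14\Phi\le\Lambda$. Case (C) holds with body $S$ and $\alpha=\sqrt{p(S)/r(S)}$.

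In every case, the items of the body that are not valuable have total profit at most $(15/\varepsilon)(1+2)\le\Lambda$. □

Define the *size* of item $j$ at scale $\alpha$ as

$$s_j(\alpha)=w_j+p_j/\alpha+r_j\alpha.$$

This is an increasing function of $|\ln\alpha-\ln\alpha_j|$. By (6), every body has total size at most $3\Lambda$ at the scale of its load. All bodies together thus have size at most $6\Lambda m$.

Call a set *cheap* if it is a single item, or if $w(S)\le1$ and $p(S)r(S)\le1$. Subsets of cheap sets are cheap, and cheap sets have $K(S)\le1$. Sort the valuable items by non-decreasing scale, and let Next Fit cut this list into cheap sets, which we call *groups*. The groups are computed without knowing $\mathcal R$.

**Lemma 3.4.** *There are $O(m)$ groups.*

*Proof.* Form disjoint pairs of consecutive groups. The union $S$ of a pair has $w(S)>1$ or $p(S)r(S)>1$, so its size exceeds 1 at every scale.

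Map each valuable item to the load scale at which its size is smallest, breaking ties towards the smaller scale. This divides the sorted list into at most $2m$ runs. At most $2m$ pairs meet more than one run, and at most $2m$ pairs contain an anchor.

Any other pair has size above 1 at the scale of its run. It therefore also has size above 1 when each item is measured at the scale of its own load. There are at most $6\Lambda m$ such pairs. □

## 4. Algorithms for an enlarged fleet

This section proves our main result.

**Theorem 4.1.** *For every fixed $\varepsilon>0$, there is a polynomial-time algorithm that, given an instance of (1)–(2), returns a packing with at most $\lceil(1+\varepsilon)m\rceil$ loads, each of weight at most $(1+\varepsilon)c$, whose profit is at least $z^*$.*

We use an accuracy parameter $\delta$, with $1/\delta$ an integer. A *box* is a positive vector $b=(W,P,R)$, and a set $T$ *fits* $b$ if $(w(T),p(T),r(T))\le b$. The set *almost fits* $b$ if it fits after each coordinate of each item is rounded down to a multiple of $\delta/n$ times that coordinate of $b$. A set that almost fits $b$ fits $(1+\delta)b$.

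Let $\mathcal G$ consist of the powers of $1+\delta$ between $\min_j\min\{p_j,r_j\}$ and $(1+\delta)\max\{p(N),r(N)\}$. This grid has polynomial size.

### 4.1. Dynamic programming for few knapsacks

For a bounded number of knapsacks, dynamic programming on rounded data suffices, as in [11, 17]. The anchors are not rounded.

**Lemma 4.2.** *For fixed $m'$ and $\delta$, one can compute in polynomial time a packing with at most $m'$ loads of weight at most $1+\delta$, whose profit is at least*

$$z(\mathcal S)-15\delta\sum_{T\cup a\in\mathcal S}H_a(p(T),r(T))$$

*for every packing $\mathcal S$ with at most $m'$ loads of weight at most 1 and every choice of anchors. In particular, its loss is at most $(1+15\delta)\,\ell(\mathcal S)$.*

*Proof.* For each knapsack, enumerate an anchor $a$ or none, and a box $(1-w_a,P,R)$ with $P,R\in\mathcal G$ or none. The anchors must be distinct. A dynamic program assigns other items to the boxes, maximising the sum of their $p_j$, so that each content almost fits its box. Its state records the rounded contents and takes at most $(n/\delta+1)^{3m'}$ values. We return the best packing found.

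One of the enumerated choices has the anchors of $\mathcal S$, with every $p(T)$ and $r(T)$ rounded up to $\mathcal G$. For this choice the assigned profit is at least that of the bodies of $\mathcal S$. By (4), each term $H_a$ in (3) grows by a factor of at most $(1+\delta)^4\le1+15\delta$. The statement on the loss follows by choosing no anchors. □

This proves Theorem 4.1 when $m$ is bounded by a constant. Let $\Phi^*$ be the sum of $\Phi$ over an optimal packing. Splitting the load with largest $\Phi$ gains at least $\Phi^*/(8m)$. Now anchor every load at its riskiest item. By Lemma 3.1(3), the error in Lemma 4.2, applied with $m'=m+1$, is at most $120\delta\Phi^*$. It suffices to take $\delta\le\min\{\varepsilon,1/(960m)\}$.

### 4.2. A linear programming model

From now on, $\delta\le\varepsilon/20$ is sufficiently small in terms of $\varepsilon$. An integer $A\ge1/\delta$, depending only on $\delta$, will be fixed in Section 4.3. We may assume $m\ge A^{1+1/\delta}$, and we work in the setting of Lemma 3.2.

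**Blocks and zones.** Choose $k\in\{A,A^2,\dots,A^{1/\delta}\}$. Cut the list of groups into *blocks* of $k$ consecutive groups, and into *zones* of $Ak$ consecutive groups. The last block and the last zone may be shorter. In addition, every item that is not valuable forms a block by itself, and we add $2m$ empty blocks. Every block is a union of at most $k$ cheap sets.

**Slots.** Let $\Theta$ be the set of ratios $p_j/r_j$ of the first and last items of the zones. For all $W,t\in\{\delta,2\delta,\dots,1\}$, $\theta\in\Theta$ and $P_0\in\{\delta,2\delta,\dots,\Lambda\}$, we define the *chains*

$$\{(W,\,x,\,tx/\theta):x\in\mathcal G\},\qquad\{(W,\,t\theta x,\,x):x\in\mathcal G\},\qquad\{(W,\,P_0,\,x):x\in\mathcal G\}. \tag{7}$$

Each chain is totally ordered coordinatewise. We regard the chains as disjoint, and call their boxes *slots*. By Lemma 3.4 and $m\ge Ak$, the number of chains is

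$$D=O\big(\delta^{-2}m/(Ak)\big). \tag{8}$$

**Frames.** A *frame* for a block $B$ describes one knapsack. It consists of an anchor $a\in B$ or none, at most one *local box* from $\{\delta,2\delta,\dots,1\}\times\mathcal G\times\mathcal G$, and at most three slots. If $(W,P,R)$ is the sum of its boxes, its *cost* is $H_a(P,R)$. We admit only frames with $w_a+W\le1+4\delta$ and cost at most $C=3\Lambda^2$. An approximate test of the cost suffices.

**Plans.** A *plan* for $B$ consists of at most $\bar k=4k/\delta$ frames with distinct anchors, together with a decision for every other item of $B$. The item is left out, put in one of the local boxes, or *exported*. The content of each local box must almost fit it. The *value* of the plan is the sum of $u_a$ over its anchors, plus the sum of $p_j$ over its local and exported items, minus the costs of its frames.

Exported items travel in slots, which any block may supply. Let $F(\omega)$ be the number of frames of plan $\omega$, and let $n_b(\omega)$ be its number of copies of slot $b$. We use a variable $\lambda_\omega\ge0$ for each plan, and a variable $y_{bT}\ge0$ for each slot $b$ and each set $T$ that almost fits it. With $M=(1+7\varepsilon/8)m$, the model is

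$$\max\ \sum_\omega\operatorname{val}(\omega)\,\lambda_\omega \tag{9}$$

$$\text{s.t.}\quad\sum_{\omega\text{ plan for }B}\lambda_\omega=1\quad\text{for each block }B,\qquad\sum_\omega F(\omega)\lambda_\omega\le M, \tag{10}$$

$$\sum_{\omega\text{ exports }j}\lambda_\omega=\sum_{b,\ T\ni j}y_{bT}\quad\text{for each }j\in N, \tag{11}$$

$$\sum_Ty_{bT}\le\sum_\omega n_b(\omega)\lambda_\omega\quad\text{for each slot }b. \tag{12}$$

The model can be solved in polynomial time. Since $\bar k$ is constant, the plans for a block are the paths of an acyclic graph of polynomial size. The first arc selects the frames, and the later arcs decide the items as in Lemma 4.2. The sets that almost fit a slot are paths in the same way. All coefficients are additive along paths, so the model has an arc-flow formulation of polynomial size. Path decomposition gives an optimal solution with polynomial support.

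The next lemma is the central step. It shows that the few chains (7) can carry all the necessary exchanges between blocks.

**Lemma 4.3.** *For some choice of $k$, the optimum of (9)–(12) is at least $z(\mathcal R)-O(\delta m)$.*

*Proof.* Give every load of type (B) or (C), of scale $\alpha$, a *home group*. It is chosen so that all items in earlier groups have scale at most $\alpha$, and all items in later groups have scale at least $\alpha$. For type (B), take the group of the anchor. For type (C), take the first group containing an item of scale at least $\alpha$, or the last group if there is none.

A valuable item in the body of such a load is *local* if it lies in the block of the home group. It is *near* if it lies in another block of the same zone, and *far* otherwise.

The zones for one value of $k$ are the blocks for the next, so an item is near for at most one $k$. We can therefore choose $k$ so that the near items have total size at most $6\delta\Lambda m$, measured at the scales of their loads.

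*Step 1: repacking the near items.* Let $B$ be a block of valuable items, and let $\gamma$ be the scale of its first item. Consider a near item $j\in B$ whose load has scale $\alpha$ and has its home before $B$. Then $\alpha\le\gamma\le\alpha_j$, so $s_j(\gamma)\le s_j(\alpha)$.

Repack these items by Next Fit, requiring total size at most 1 at scale $\gamma$. The resulting sets are cheap, and their number is at most one plus twice the total size. Treat the near items whose loads have their home after $B$ in the same way, using the scale of the last item of $B$. If this gives more than $k$ sets for $B$, divide its near items according to their groups instead.

There are $O(m/k)=O(\delta m)$ blocks of valuable items, so this step creates $O(\delta m)$ new loads.

*Step 2: relieving crowded blocks.* Suppose that $B$ is home to more than $k/\delta$ loads of type (C). Remove the local items from these loads, and repack them by groups into at most $k$ cheap sets. Over all blocks, this creates at most $2\delta m$ new loads.

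Steps 1 and 2 keep the same items packed. They do not increase $K$ on any old load, and each new load has $K\le1$. The profit thus falls by $O(\delta m)$. For small $\delta$, there are at most $M$ loads.

*Step 3: assigning loads to blocks.* A new load goes to the block of its items, and a load of type (A) or (B) goes to the block of its anchor. A load of type (C) goes to its home block, unless that block was treated in Step 2 or there are no groups at all. In these cases it goes to an empty block of its own.

An anchor of type (B) has $p_ar_a>1$, so it forms a group by itself. A block therefore receives at most $3k+k/\delta\le\bar k$ loads.

*Step 4: building the frames.* A new load with one item becomes an anchor without boxes. Any other new load gets a local box, obtained by rounding its coordinates up. By (4), this overestimates its loss by $O(\delta)$.

Now consider an old load with remaining body $T$, which still satisfies (6). For types (B) and (C), divide $T$ into the local items $T_0$, the far items $T_1$ of later zones, the far items $T_2$ of earlier zones, and the items $T_3$ that are not valuable. For type (A), put $T_3=T$. Each non-empty part gets a box whose first coordinate is its weight, rounded up to a multiple of $\delta$. The other coordinates are chosen as follows.

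- For $T_0$, round the profit and the risk up to $\mathcal G$. This is the local box.
- For $T_1$, let $\theta$ be the ratio of the first item after the home zone. Then $\theta\ge\alpha^2$ and $r(T_1)\le p(T_1)/\theta$. Round $p(T_1)$ up to $x\in\mathcal G$, and round $\theta r(T_1)/x\le1$ up to a multiple $t$ of $\delta$. This gives a slot of the first kind in (7). Its risk coordinate exceeds $r(T_1)$ by at most $\delta x/\theta\le2\delta\Lambda/(\alpha\mu)$.
- For $T_2$, let $\theta$ be the ratio of the last item before the home zone. Then $\theta\le\alpha^2$ and $p(T_2)\le\theta r(T_2)$. The symmetric rounding gives a slot of the second kind. Its profit coordinate exceeds $p(T_2)$ by at most $2\delta\Lambda\alpha/\mu$.
- For $T_3$, round $p(T_3)\le\Lambda$ up to a multiple of $\delta$, and round $r(T_3)$ up to $\mathcal G$. This gives a slot of the third kind.

The sum $(W,P,R)$ of these boxes satisfies $w_a+W\le1+4\delta$. For types (B) and (C), it also satisfies

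$$P\le p(T)+3\delta\Lambda\alpha/\mu+\delta,\qquad R\le r(T)+3\delta\Lambda/(\alpha\mu).$$

Apply (5) first to the increments containing $\Lambda$, and then to the remaining increment $\delta$. Use (6), $u_a\le\mu\alpha$, $r_a\le\mu/\alpha$ and $\mu\ge1$. The scale cancels in every product, and we obtain

$$H_a(P,R)-H_a(p(T),r(T))\le3\delta\Lambda(1+\Lambda+3\delta\Lambda)+3\delta\Lambda(1+\Lambda)+\delta=O(\delta).$$

For type (A), the difference is at most $\delta+\delta r(T)(u_a+p(T))\le\delta(1+\Lambda+\Lambda^2)$. For every type, $H_a(p(T),r(T))\le2\Lambda+\Lambda^2$. All frames therefore cost at most $C$.

Exporting the items of the parts $T_1,T_2,T_3$ gives an integer solution of (10)–(12). By (3), its value is the profit of the modified packing minus $O(\delta)$ per frame. □

### 4.3. Rounding

We first show that packing into copies of one box is governed, up to a small enlargement, by a bounded number of linear inequalities. The argument is standard in vector packing; we include it for completeness.

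**Lemma 4.4.** *There is an integer $E$, depending only on $\delta$, with the following property. For any box $b$, the items that fit $b$ can be divided into at most $E$ classes and given numbers $\varphi_j>0$ such that the following holds. Let weights $y_T\ge0$ be given on sets that fit $b$, and let $J$ be a set of items, each fitting $b$, with*

$$\varphi(J\cap Q)\le\sum_Ty_T\,\varphi(T\cap Q)\quad\text{for every class }Q. \tag{13}$$

*Then $J$ can be divided in polynomial time into at most $\sum_Ty_T+E$ sets that fit $(1+7\delta)b$.*

*Proof.* Scale the coordinates so that $b=(1,1,1)$. Let $x_j$ be the vector of item $j$, and let $|x_j|$ be the sum of its coordinates. Its *direction* $d_j$ is $x_j/|x_j|$ with the coordinates rounded up to multiples of $\delta$. There are at most $\delta^{-3}$ directions. We have $x_j\le|x_j|d_j$, and $\sum_{j\in T}|x_j|d_j\le(1+3\delta)b$ whenever $T$ fits $b$.

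An item is *small* if $|x_j|\le\delta^4$. Small items are classified by direction, and have $\varphi_j=|x_j|$. The other items are classified by direction and by $|x_j|$ rounded up to a power of $1+\delta$, and have $\varphi_j=1$.

The *pattern* of $T$ lists the numbers $\varphi(T\cap Q)$, rounded up to multiples of $\delta^4$ for the small classes. Since $\sum_{j\in T}|x_j|\le3$, the numbers of classes and patterns are bounded by some $E=E(\delta)$.

For each pattern, open a number of bins equal to the total weight of its sets, rounded up. Fill each bin with items of each class until the amount in its pattern is reached or the class is exhausted. By (13), all of $J$ is placed.

Compare a bin with a set $T$ of the same pattern. In each small class, the bin exceeds $\varphi(T\cap Q)$ by at most $2\delta^4$. In each other class, it has no more items than $T$. Each coordinate of the bin is thus at most $(1+\delta)(1+3\delta)+2\delta\le1+7\delta$. □

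We now fix $A=E\delta^{-5}$.

**Lemma 4.5.** *A solution of (10)–(12) with polynomial support and value $V$ can be turned, in polynomial time, into a packing with at most $M+O(\delta m)$ loads of weight at most $1+\varepsilon$ and with profit at least $V-O(\delta m)$.*

*Proof. Step 1: linear grouping.* Consider a chain whose variables $y_{bT}$ have total mass $Y>0$. Order the pairs $(b,T)$ in the support by non-increasing $b$. Cut them into $1/\delta$ *layers* of mass $\delta Y$, splitting the mass of a pair where necessary.

Let $b_i$ be the largest slot in layer $i$. Every set in this layer fits $(1+\delta)b_i$. All slots in earlier layers are at least $b_i$, so (12) gives

$$\sum_\omega\lambda_\omega\sum_{b\ge b_i}n_b(\omega)\ge(i-1)\,\delta Y, \tag{14}$$

where $b$ ranges over the chain. The masses $Y$ of all chains sum to at most $3M$.

*Step 2: selecting plans.* Let $x_{jL}$ be the mass of the sets containing item $j$ in layer $L$, and let $x_j=\sum_Lx_{jL}$. A *routed plan* is a plan that also sends each exported item $j$ to a layer $L$ with $x_{jL}>0$.

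For each $j$ with $x_j>0$, divide $[0,1)$ into intervals of lengths $x_{jL}/x_j$. For each block, draw a plan according to $\lambda$. Independently draw one uniform point of $[0,1)$, and route each exported item by the interval that contains this point. By (11), item $j$ goes to layer $L$ with probability $x_{jL}$. These distributions have polynomial support and can be written down explicitly.

Consider the linear program that chooses a distribution on this support for each block, so as to maximise the expected value. It requires the following to hold in expectation:

- there are at most $M$ frames;
- inequality (14) holds for each layer;
- the items routed to each layer satisfy (13), for the box $(1+\delta)b_i$ and the sets of that layer.

The distributions just constructed are feasible and have value $V$. Apart from one equation per block, there are at most $\bar D=1+(E+1)D/\delta$ constraints. In a basic optimal solution, at most $\bar D$ blocks therefore use more than one routed plan. Call these blocks *fractional*. By (8) and the choice of $A$,

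$$\bar k\bar D=O\big(E\delta^{-4}m/A\big)=O(\delta m). \tag{15}$$

Discard the plans of every fractional block $B$, and pack $B$ into its at most $k$ cheap sets. These earn at least $u(B)-k$.

To compare this with the discarded value, note that every box $(W,P,R)$ of an admitted frame has $Pg(R)\le C$. A local or exported item therefore has $p_j-u_j=p_jg(r_j)\le4C$. Moreover, the numbers $p_j-u_j$ sum to at most 1 over any cheap set with more than one item. Each discarded plan thus has value at most $u(B)+4Ck$. By (15), the fractional blocks account for $O(\delta m)$ additional loads and $O(\delta m)$ lost value.

*Step 3: filling the slots.* Every remaining block has a single routed plan. The items routed to layer $i$ of a chain satisfy (13), since discarding plans only lowers its left-hand side. Lemma 4.4 divides them into at most $\delta Y+E$ sets that fit $(1+7\delta)(1+\delta)b_i\le(1+9\delta)b_i$.

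Process the layers in the order $i=1,2,\dots$. Put each set into a free slot $b\ge b_i$ of the chain, whenever the remaining plans have one.

Let $d$ be the expected number of slots of the chain in the discarded plans. If some set is unplaced, let $i$ be the last layer containing one. The remaining plans have at least $(i-1)\delta Y-d$ slots $b\ge b_i$, and all of them hold sets of layers $1,\dots,i$. The number of unplaced sets is therefore at most

$$i(\delta Y+E)-(i-1)\delta Y+d\le\delta Y+E/\delta+d.$$

Summed over the chains, this is at most $3\delta M+DE/\delta+3\bar k\bar D=O(\delta m)$. Make each unplaced set $T$ a load of its own. It has weight at most $1+9\delta$, and earns at least $p(T)-(1+9\delta)^2C$.

Finally, each frame becomes a load of weight at most $(1+4\delta)(1+9\delta)\le1+\varepsilon$. By (4), its term $H_a$ in (3) exceeds the cost of the frame by at most $((1+9\delta)^2-1)C=O(\delta)$. There are at most $M$ frames, and the lemma follows. □

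### 4.4. The complete algorithm

*Proof of Theorem 4.1.* For $m<A^{1+1/\delta}$, use Section 4.1. Otherwise, build the following candidate packings, and return the most profitable one that respects the required bounds.

The first candidate packs the $m$ items with largest $u_j$ separately. It is optimal if some optimal packing has no load with two or more items.

The other candidates are obtained by solving and rounding (9)–(12), for every unit listed in Lemma 3.2 and every $k$. If the first candidate is not optimal, Lemmas 3.2, 4.3 and 4.5 apply. One candidate then has at most $(1+7\varepsilon/8)m+O(\delta m)$ loads of weight at most $1+\varepsilon$. Its profit, in the corresponding unit, is at least $z^*+\varepsilon m/80-O(\delta m)$. The hidden constants depend only on $\varepsilon$, so a sufficiently small $\delta$ proves the theorem. □

In the *fixed-charge* problem, any number of knapsacks is available at an integer charge $f\ge0$ each. Maximising the expected net profit is equivalent to minimising the *total cost* $f|\mathcal S|+\ell(\mathcal S)$.

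**Corollary 4.6.** *Let $\mathrm{OPT}$ be the minimum total cost with capacity $c$. For every fixed $\varepsilon>0$, one can find in polynomial time a packing of total cost at most $(1+\varepsilon)\mathrm{OPT}$ with capacity $(1+\varepsilon)c$, and one of total cost at most $(2+2\varepsilon)\mathrm{OPT}$ with capacity $c$.*

*Proof.* Try every number $m\le n$ of knapsacks. If $m\le2/\varepsilon$, use Lemma 4.2 with $\delta=\varepsilon/15$. Otherwise, use Theorem 4.1 with $\varepsilon/2$. Neither the charges nor the loss grow by more than a factor $1+\varepsilon$.

For the second claim, a load of weight between $c$ and $3c/2$ has a subset of weight between $c/2$ and $c$. It can thus be split into two feasible loads, and splitting does not raise the loss. □

## 5. An approximation scheme without capacities

When capacities do not bind, we can recover the extra knapsacks of Theorem 4.1 by merging loads of similar scale. There may be very few such loads, however. We therefore first cut the instance into segments, and use extra knapsacks only in segments with many more loads than scales.

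**Theorem 5.1.** *For every fixed $\varepsilon>0$, there is a polynomial-time algorithm that, given an instance with $c\ge w(N)$, returns a packing with at most $m$ loads and loss at most $(1+\varepsilon)\ell^*$.*

*Proof.* In this proof, put $A=162/\varepsilon^2$. Let $\kappa(m')=m'$ for $m'\le2A$, and $\kappa(m')=\lceil(1+1/A)m'\rceil$ otherwise.

Sort all items by scale. For every interval of this list and every $m'\le m$, compute a packing of the interval with at most $\kappa(m')$ loads. Its loss is to be at most $1+\varepsilon$ times the minimum for $m'$ knapsacks. Lemma 4.2 provides it for $m'\le2A$, and Theorem 4.1 provides it otherwise.

A dynamic program over prefixes then finds the combination of these packings with least loss, subject to the intervals partitioning the list and the values $\kappa(m')$ summing to at most $m$. We show that some such combination has loss $(1+O(\varepsilon))\ell^*$, with an absolute hidden constant. Rescaling $\varepsilon$ then proves the theorem.

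*Step 1: classes.* Take an optimal packing, and leave out all loads with $r(S)>1/\varepsilon$. Each of them earned at most $\varepsilon p(S)$, so the loss becomes at most $(1+2\varepsilon)\ell^*$. If no load remains, we are done. Since $g(x)\ge x/(1+x)$, the remaining loads satisfy $\sum_Sp(S)r(S)\le2\ell^*/\varepsilon$.

Here we measure the size of an item at scale $\alpha$ by

$$t_j(\alpha)=\max\{p_j/\alpha,\ r_j\alpha\}=\sqrt{p_jr_j}\,\max\{\alpha_j/\alpha,\ \alpha/\alpha_j\}.$$

A load of size $x$ at some scale loses at most $p(S)r(S)\le x^2$. Give each load the scale $\sqrt{p(S)/r(S)}$, rounded down to a power of two. Its size $x_S$ at this scale is at most $3\sqrt{p(S)r(S)}$. Hence

$$\Omega=\sum_Sx_S^2\le18\ell^*/\varepsilon.$$

Let $\beta_1<\dots<\beta_I$ be the distinct load scales. *Class* $i$ consists of the $n_i$ loads of scale $\beta_i$, and $i(S)$ denotes the class of $S$. Put $U=\sum_i(n_i-1)$.

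Associate every item of $N$ with the class at whose scale its size is smallest, breaking ties towards the smaller scale. Cut the sequence of classes after every index congruent to a uniformly random offset modulo $A$. This gives *segments* of at most $A$ classes. The items associated with a segment form an interval of the sorted list.

*Step 2: separating the segments.* Let $i>1$ be the first class of a segment. Suppose that an item $j$ of this segment lies in a load $S$ with $i(S)<i$. Since $\alpha_j\ge\sqrt{\beta_{i-1}\beta_i}$,

$$t_j(\beta_i)\le t_j(\beta_{i-1})\le\eta_S\,t_j(\beta_{i(S)}),\qquad\text{where }\eta_S=2^{\,i(S)+1-i}\le1.$$

Remove the items of the segment from $S$ as one bundle. It has size at most $\eta_Sx_S$ at scale $\beta_i$.

Put $U_i=\sum_{h<i}2^{h+1-i}(n_h-1)$. Then $\sum_S\eta_S\le U_i+2\le3(\lfloor U_i\rfloor+1)$, where the sum is over the loads with $i(S)<i$. Distribute the bundles independently and uniformly over $\lfloor U_i\rfloor+1$ piles. By the Cauchy–Schwarz inequality, the expected sum of the squared pile sizes is at most

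$$\sum_S\eta_S^2x_S^2+\frac{(\sum_S\eta_Sx_S)^2}{\lfloor U_i\rfloor+1}\le4\sum_S\eta_Sx_S^2.$$

Fix an outcome within this bound. Add one pile to a designated load of class $i$, and make the other piles new loads of class $i$. Proceed symmetrically at the last class of each segment, for its items in loads of later classes. Every load now contains only items of its own segment. We keep emptied loads for counting purposes.

A designated load receives at most two piles, and $(x+y+y')^2\le3(x^2+y^2+y'^2)$. Let $\Xi$ be three times the sum of the squared sizes of all piles and of the original loads that receive piles. Both the loss and the sum of the squared load sizes grow by at most $\Xi$.

Each gap between classes is cut with probability $1/A$. For a fixed load, the coefficients $\eta_S$ over the possible cuts on either side sum to at most 2. Hence $\mathbb E[\Xi]\le(48+6)\Omega/A$, and the expected number of new loads is at most $4U/A$.

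By Markov's inequality, some offset has $\Xi\le162\,\Omega/A$ and at most $12U/A$ new loads. Fix such an offset. The squared load sizes then sum to at most $2\Omega$.

*Step 3: recovering the knapsacks.* There are at least $U/2$ disjoint pairs of loads that share a class. The squares of their combined sizes sum to at most $4\Omega$. Merge the $\lfloor20U/A\rfloor$ pairs of smallest combined size. This raises the loss by at most $160\,\Omega/A$.

Consider a segment that now has $m'$ loads. Suppose that it contributes $U'$ to $U$ and received $\nu$ new loads, so that $m'\le A+U'+\nu$. If $m'>2A$, then $m'\le2(U'+\nu)$, and

$$\kappa(m')-m'\le2m'/A\le4(U'+\nu)/A.$$

Over all segments, these excesses sum to at most $8U/A$. Together with the number of new loads, they form an integer that is at most $20U/A$, and thus at most the number of merges. The values $\kappa(m')$ therefore sum to at most $m$.

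The algorithm considers this combination of intervals and values $m'$. Its loss is thus at most

$$(1+\varepsilon)\big((1+2\varepsilon)\ell^*+322\,\Omega/A\big)=(1+O(\varepsilon))\ell^*.\qquad\square$$

Taking very small probabilities gives a result on a deterministic problem.

**Corollary 5.2.** *Given positive integers $a_j,b_j$ for $j\in N$, and $m$, there is a PTAS for partitioning $N$ into at most $m$ sets so as to minimise $\sum_Sa(S)\,b(S)$.*

*Proof.* Apply Theorem 5.1 with $p_j=a_j$ and $q_j=\tau b_j$, where $\tau=\varepsilon/(4a(N)b(N))$. The loss of any partition lies between $1-\varepsilon$ and 1 times $\tau\sum_Sa(S)b(S)$. In particular $(1+\varepsilon)\ell^*<1$, so the returned packing leaves no item out. Its ratio is at most $(1+\varepsilon)/(1-\varepsilon)$. □

The case $a=b$ contains 3-Partition. Hence neither Corollary 5.2 nor Theorem 5.1 can be improved to a fully polynomial scheme unless $\mathcal P=\mathcal{NP}$.

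## 6. Computational complexity

We now show that Theorem 4.1 needs both enlargements. Without either of them, even an exponential guarantee on the loss is out of reach.

**Theorem 6.1.** *Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm for the 01-TB-MKP always returns a packing of loss at most $2^n\ell^*$ under either of the following restrictions:*

1. *at most $m$ loads, of weight at most $\rho c$, for a fixed $\rho<9/8$;*
2. *at most $\rho m+\rho'$ loads, of weight at most $c$, for fixed $\rho<3/2$ and $\rho'$.*

*Proof.* Suppose that each item has a weight and an interval $[a_j,b_j]$ of positive integers, with polynomially bounded endpoints. Call a load *compatible* if its intervals have a common point. With $B=2^{n+1}n^2$, put

$$p_j=B^{a_j},\qquad q_j=B^{-b_j-1}.$$

In a compatible load, $p_jq_i\le1/B$ for all items $i,j$. Packing all items in compatible loads therefore loses at most $n^2/B=2^{-n-1}$.

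An incompatible load contains items with $a_j\ge b_i+1$, and loses at least $p_jq_i\ge1$. Leaving an item out also loses at least 1. Thus, if all items can be packed in $m$ compatible loads of weight at most $c$, any packing of loss at most $2^n\ell^*$ packs all items in compatible loads.

For (1), we use restricted assignment with interval restrictions. In this problem, each job has an integer size and may be assigned only to an interval of the machines $1,\dots,m$. Maack et al. [14] prove that the minimum makespan cannot be approximated in polynomial time within any ratio below $9/8$, unless $\mathcal P=\mathcal{NP}$.

Choose an integer $G$ with $\rho(1+1/G)<9/8$. Let $\tau$ be an integer target makespan, no smaller than any job size. Turn each job into an item with its machine interval, and with weight $G$ times its size. For each machine $i$, add a marker item with interval $[i,i]$ and weight 1. Set $c=G\tau+1$.

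If makespan $\tau$ is feasible, the algorithm packs all items in at most $m$ compatible loads. Each load then contains exactly one marker, which identifies its machine. This gives a schedule of makespan at most $\rho(1+1/G)\tau$. Binary search on $\tau$ yields a ratio below $9/8$.

For (2), take an instance of Partition whose numbers are at most $c$ and sum to $2c$. Make $L$ copies, where $2\rho L+\rho'<3L$. Give the items of copy $i$ the interval $[i,i]$, and set $m=2L$.

If the answer is yes, the algorithm packs all items in fewer than $3L$ compatible loads. Some copy then occupies only two loads, which exhibit a solution of Partition. If the answer is no, no copy can be packed in two loads. The algorithm would thus decide Partition. □

## 7. Conclusions

We studied time-bomb packing with an arbitrary number of identical knapsacks, measuring a solution by what it loses. A polynomial-time algorithm matches the optimum when the fleet and the capacity both grow by an arbitrarily small fixed fraction. If only one of them grows slightly, the loss cannot be approximated within $2^n$ unless $\mathcal P=\mathcal{NP}$. Without capacities, the loss has a PTAS with no extra knapsack.

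Some questions remain open. With the original capacity, Theorem 4.1 and the splitting in Corollary 4.6 match the optimum using $2\lceil(1+\varepsilon)m\rceil$ knapsacks, whereas Theorem 6.1 excludes only factors below $3/2$. With the original fleet, we have not determined how much extra capacity permits a PTAS for the loss. Knapsacks of different capacities and dependent explosions are also not covered by our analysis.
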